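\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rsc}{\rho_{\mathrm{sc}}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tD}{\widetilde\Delta}

\begin{document}

\title{A step size threshold for the random-batch Monte Carlo method on the Dyson gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random-batch Monte Carlo method of Li, Xu and Zhao makes a mini-batch Langevin proposal with the regular part of a pair potential and then applies a Metropolis test to the singular part. With step size $\tau$, the error of one proposal is $O(\tau)$ uniformly in the number $N$ of particles. We show that no such estimate holds for the sampled distribution, already for the Dyson gas on which the method was first tested. Throughout, the Dyson parameter, the batch size and the number of steps per proposal are fixed.

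Take the original tangent splitting at a fixed radius $r\le1/4$, and let $N^{-1}\ln N\ll\tau\ll1$. Every sufficiently long run with initial short-range energy $O(N^2)$ leaves asymptotically at most a fraction $\sqrt2\,r+r^2/2$ of the particles in the support of the semicircle law. This is less than $1.42\%$ for the original choice $r=0.01$. If such a run starts in $[-1/r,1/r]$ and has at most $N^2$ iterations, its mean output is asymptotically within Kolmogorov distance $r^2/2$ of the \emph{uniform} law on that interval. The threshold is sharp up to the logarithm: for $\tau\ll N^{-1}$, a chain started at equilibrium keeps the semicircle law on bounded time intervals. Finally, for every monotone splitting of range at most one, possibly depending on $N$, a run of at least $4N$ iterations with $\tau\le1/4$ and fewer than one outlier on average needs at least of order $N^2$ pair evaluations per unit of Langevin time.
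\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibrium averages of many-body systems are commonly computed by Markov chain Monte Carlo. For $N$ particles with a long-range pair potential $U$, a direct Metropolis move costs of order $N$ operations. The random-batch Monte Carlo (RBMC) method of Li, Xu and Zhao \cite{LXZ} was designed to remove this factor. As in multiple time-step Monte Carlo \cite{HBB}, it writes $U=U_1+U_2$ with $U_2$ of short range. One particle makes $m$ stochastic gradient Langevin steps \cite{WT} of size $\tau$ under $U_1$, and the result undergoes a Metropolis test involving only $U_2$.

Two results in \cite{LXZ} support the method. The Gibbs measure is invariant if the Langevin equation is solved exactly. For smooth potentials and bounded $m$, the actual proposal is within $O(\tau)$ of the exact one in the Wasserstein distance $W_2$, uniformly in $N$. In this work we ask whether a similar uniform estimate can hold for the distribution that the method samples.

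We consider the first example of \cite{LXZ}, the Dyson gas
\begin{gather}\label{eq:gibbs}
\pi_N(\X)\propto\exp\Big[-\beta\Big(\frac{N-1}{2}\sum_{i}x_i^2+\sum_{i<j}U(x_i-x_j)\Big)\Big],\qquad U(x)=-\ln|x|.
\end{gather}
Here $\X=(x_1,\dots,x_N)\in\mathbb R^N$, and $\beta>0$ is fixed (it is $1/\mu$ in \cite[Section 4.1]{LXZ}). Under $\pi_N$, the empirical measure $\rho_{\X}=N^{-1}\sum_i\delta_{x_i}$ converges to the semicircle law $\rsc$, which has density $\pi^{-1}\sqrt{2-x^2}$ on $[-\sqrt2,\sqrt2]$. The splitting in \cite{LXZ} continues $U$ along its tangent line inside the radius $r=0.01$.

There are reasons to expect a positive answer. The random batch method \cite{JLL}, which has no rejection step, has error bounds independent of $N$. For regular kernels and noise of order one, these extend to long times under contraction assumptions \cite{JLYZ,YZ}. Finite-time bounds are also known for mollified Coulomb forces \cite{HYCZ}. The batch noise is usually understood as a small additional temperature \cite{GLM}. For the Hamiltonian version of RBMC, Li, Liu and Peng \cite{LLP} bound the energy error of a proposal and suggest removing the resulting bias by decreasing the step.

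Negative results on subsampling come mostly from Bayesian statistics. The batch noise can dominate the thermal noise and distort the fluctuations of a concentrated posterior \cite{BDM,NDH}. Lower bounds on the cost that are essentially linear in the number of data appear in \cite{JPS,PSZ}. Zhang, Cooper and De Sa \cite{ZCD} construct targets on which inexact mini-batch acceptance tests have a large bias. These results do not cover the combination of an inexact proposal with an exact test on part of the energy, and we know of no earlier lower bound on the sampling error of RBMC.

In this paper we show that this combination can change the macroscopic law completely. The batch size and $m$ are fixed in all results.
\begin{itemize}
\item For the tangent splitting at a fixed radius $r\le1/4$ and $N^{-1}\ln N\ll\tau\ll1$, long runs with initial energy $O(N^2)$ put asymptotically at most the mass $\sqrt2\,r+r^2/2$ on $[-\sqrt2,\sqrt2]$. Those that start in $[-1/r,1/r]$ and have at most $N^2$ iterations produce the uniform law on that interval, up to an error $r^2/2$ (Theorem \ref{thm:flat}). For $r=0.01$, this is the uniform law on $[-100,100]$.
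\item For the same splitting and $N\tau\to0$, a run started from $\pi_N$ keeps the semicircle law on bounded, and on slowly growing, time intervals (Theorem \ref{thm:small}). Hence the lower threshold in the first result is sharp up to the factor $\ln N$.
\item Letting the splitting depend on $N$ does not give a method of linear cost. For all monotone splittings of range at most one and $\tau\le1/4$, runs of at least $4N$ iterations that avoid outliers need at least of order $N^2$ pair evaluations per unit of Langevin time (Theorem \ref{thm:tail} and Corollary \ref{cor:cost}).
\end{itemize}

The mechanism behind the first result is as follows. A displacement of order $\tau$ changes the $U_2$-energy by an amount of order $N\tau$. When this is large, the test rejects nearly all uphill moves. The proposal then matters mainly through the directions that it can offer, and its correct mean is of no help. A batch of close neighbors exerts the force $\pm1/r$, so both directions are available wherever the confining force is weaker than $1/r$. The chain therefore minimizes the short-range repulsion on $[-1/r,1/r]$.

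A word on the regime is needed. In \eqref{eq:gibbs} each pair has weight of order one, so the Langevin noise is of order $N^{-1/2}$. We make no claim about the regime of pair weight $1/N$, or about variants with growing or importance-sampled batches.

Section \ref{sec:method} describes the method and proves an energy inequality. Section \ref{sec:threshold} establishes the threshold, Section \ref{sec:general} treats general splittings, and Section \ref{sec:conc} concludes.

\section{The splitting method and an energy inequality}\label{sec:method}

Write $U=U_1+U_2$ with $U_1$ locally Lipschitz, and let $g=-U_1'$, with $g=0$ where the derivative does not exist. We call the splitting \emph{monotone of range $r$} if $U_2$ is even, nonincreasing on $(0,\infty)$ and zero on $[r,\infty)$. Then $U_2\ge0$, and $g(x)=1/x$ for $|x|>r$. The \emph{tangent splitting} of \cite{LXZ} is
\begin{gather}\label{eq:tangent}
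g(x)=\frac{\operatorname{sgn}x}{\max(|x|,r)},\qquad
U_2(x)=\Big(\ln\frac r{|x|}+\frac{|x|}r-1\Big)1_{|x|<r}=\int_0^r(\ell-|x|)_+\frac{d\ell}{\ell^2}.
\end{gather}

Fix $m\ge1$ and a batch size $p\ge2$. Put $b=p-1$ and $\sigma^2=2\tau/(\beta(N-1))$. For \eqref{eq:gibbs}, one iteration of RBMC with constant step \cite[Algorithm 1]{LXZ} reads as follows.

{\it Step 1 ---} Draw $i$ uniformly from $\{1,\dots,N\}$.

{\it Step 2 ---} Starting from $Y_0=x_i$, compute
\begin{gather}\label{eq:euler}
Y_k=(1-\tau)Y_{k-1}+\frac\tau b\sum_{j\in\xi_k}g(Y_{k-1}-x_j)+\sigma z_k,\qquad k=1,\dots,m.
\end{gather}
The $\xi_k$ are uniform $b$-element subsets of $\{1,\dots,N\}\setminus\{i\}$, the $z_k$ are standard normal, and all are independent.

{\it Step 3 ---} Replace $x_i$ by $Y_m$ with probability $\min(1,e^{-\beta\Delta})$, where
\[
\Delta=\sum_{j\ne i}\big[U_2(Y_m-x_j)-U_2(x_i-x_j)\big].
\]

Let $\X^n$ be the state after $n$ iterations. We always start from distinct points, and the points then remain distinct almost surely. For a run of $M$ iterations, the mean output and the elapsed Langevin time are
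\[
\bar\rho=\frac1M\sum_{n=0}^{M-1}\E\rho_{\X^n},\qquad t=\frac{m\tau M}{N}.
\]
Let $H_2(\X)=\sum_{i<j}U_2(x_i-x_j)$, and write $a_-=\max(-a,0)$. The following lemma says that, whatever the proposal is, a long run must spend most of its time where little can be gained by going downhill in $H_2$.

\begin{lemma}\label{lem:energy}
Consider a monotone splitting, and let $\Delta^n$ be the value of $\Delta$ in the iteration starting from $\X^n$. Then $\E H_2(\X^n)\le\E H_2(\X^0)+n/(e\beta)$ and
\begin{gather}\label{eq:energy}
\frac1M\sum_{n=0}^{M-1}\E\Delta^n_-\le\frac1{e\beta}+\frac{\E H_2(\X^0)}M.
\end{gather}
If the law of $\X^0$ is invariant, the last term can be omitted.
\end{lemma}

\begin{proof}
The positive part of $H_2(\X^{n+1})-H_2(\X^n)$ has mean $\E[\Delta^n_+e^{-\beta\Delta^n_+}]\le1/(e\beta)$. Its negative part equals $\Delta^n_-$, because downhill moves are always accepted. Summing over $n$ and using $H_2\ge0$ gives both inequalities. In the invariant case, the increment of $\min(H_2,A)$ has mean zero, so its negative part has mean at most $1/(e\beta)$. Let $A\to\infty$ and apply Fatou's lemma.
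\end{proof}

\begin{remark}
For the tangent splitting, $\E H_2(\X^0)=O(N^2)$ holds for independent uniform points in $[-5,5]$, as used in \cite{LXZ}. It also holds for $\X^0\sim\pi_N$; see Appendix \ref{app:gibbs}. The tangent $U_1$ has a corner at the origin, but this does not spoil the one-step estimate. Since $|g|\le1/r$, synchronous coupling puts the proposal within $O(\tau)$ of the exact Langevin proposal in $W_2$, uniformly in $N$ and locally uniformly in $x_i$.
\end{remark}

\section{The step size threshold}\label{sec:threshold}

In this section the splitting is \eqref{eq:tangent} with a fixed $r\in(0,1/4]$, and $R=1/r$. Constants $c,C>0$ depend only on $\beta,m,p,r$.

\subsection{Large steps and the uniform law}

\begin{theorem}\label{thm:flat}
Let $N\to\infty$, with $\tau$, $M$ and the law of $\X^0$ depending on $N$ in such a way that
\begin{gather}\label{eq:regime}
\tau\to0,\qquad\frac{N\tau}{\ln N}\to\infty,\qquad\frac{t}{(1+\tau\ln N)^{mb}}\to\infty,\qquad\E H_2(\X^0)=O(N^2).
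\end{gather}
\begin{enumerate}
\item[(i)] For every interval $I\subset[-R+1,R-1]$,
\begin{gather}\label{eq:flat}
\limsup\bar\rho(I)\le\frac r2\,(|I|+r).
\end{gather}
If the law of $\X^0$ is invariant, the last two conditions in \eqref{eq:regime} are not needed.
\item[(ii)] If, in addition to \eqref{eq:regime}, $M\le N^2$ and $\E\rho_{\X^0}([-R,R])\to1$, then
\[
\limsup\ \sup_{a\in\mathbb R}\big|\bar\rho((-\infty,a])-\mathrm{Unif}_{[-R,R]}((-\infty,a])\big|\le\frac{r^2}2.
\]
\end{enumerate}
\end{theorem}

For $\tau\le1/\ln N$, the third condition in \eqref{eq:regime} is just $t\to\infty$. The wrong law thus appears on the time scale of an ordinary burn-in. The theorem also holds along subsequences of $N$, so a diagonal argument gives the following consequence for steps chosen independently of $N$.

\begin{corollary}\label{cor:limits}
If $\E H_2(\X^0)=O(N^2)$ uniformly in $\tau$, then
\[
\limsup_{\tau\to0}\ \limsup_{N\to\infty}\ \limsup_{M\to\infty}\ \bar\rho([-\sqrt2,\sqrt2])\le\sqrt2\,r+\frac{r^2}2.
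\]
\end{corollary}

The proof of the theorem uses two lemmas about a single configuration. Fix a small $\eps\in(0,r/100)$ such that $(2R+2)/\eps$ is an integer. We write $o_\eps$ for any quantity bounded by a function of $\eps$ that tends to zero with $\eps$ and otherwise depends only on $\beta,m,p,r$. Set
\[
\delta=(2R+2)m\tau,\qquad\gamma=\frac\eps{1+\tau\ln N},\qquad\theta=\eps\gamma.
\]
By the first two conditions in \eqref{eq:regime}, we may assume
\begin{gather}\label{eq:largeN}
\delta\le\eps,\qquad\frac1N\le\sigma\le\frac\tau4,\qquad\ln N\le\eps N\tau,\qquad\theta N\ge2b.
\end{gather}
In particular $N\ge1/\eps$. Define
\[
\psi(u)=-U_2'(u)=(1/u-1/r)_+\quad(u>0),\qquad\Theta(u)=(1-|u|/r)_+,
\]
so that $\Theta(u)=u\psi(u)$ for $u>0$. For points $x_1<\dots<x_K$ and $u_{ij}=x_j-x_i$, let
\begin{gather}\label{eq:pressure}
\Pi_k=\sum_{i\le k<j}\psi(u_{ij}+\eps),\qquad S=\sum_{i<j}\Theta(u_{ij}).
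\end{gather}
Thus $\Pi_k$ is the regularized pressure across the $k$th gap, and $S$ is the virial. The first lemma shows that a bound on the pressure forces the points to spread over a length $2R$. Its first step is a discrete form of displacement convexity \cite{McC}.

\begin{lemma}\label{lem:count}
Let $K\le N$ and $0\le\eta=o_\eps$. Suppose that $2R\,\Pi_k\le S+\eta N^2$ whenever $\min(k,K-k)\ge\eta N$. Then every interval $I$ with $|I|\le2R+2$ contains at most $\frac r2(|I|+r)K+o_\eps N$ of the points.
\end{lemma}

\begin{proof}
Delete $\lceil\eta N\rceil$ points at each end; if none remain, there is nothing to prove. The deletion changes $S$ by $o_\eps N^2$ and can only lower the pressures. Hence we may assume $2R\,\Pi_k\le S+o_\eps N^2$ for all $1\le k<K$.

Let $U^\eps(u)=U_2(|u|+\eps)$ and $\mathcal E=\sum_{i<j}U^\eps(u_{ij})$. Treating $u\ge\sqrt\eps$ and $0<u<\sqrt\eps$ separately, we have
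\begin{gather}\label{eq:reg}
0\le\Theta(u)-u\psi(u+\eps)\le\frac\eps{u+\eps}\le o_\eps\,\big(1+U^\eps(u)\big).
\end{gather}
Compare with the equally spaced distances $v_{ij}=2R(j-i)/K$. Since $U_2$ is nonincreasing and $\int_0^\infty U_2=r/2$, we have $\sum_{i<j}U^\eps(v_{ij})\le K^2r^2/4$. The convexity of $U^\eps$ on $[0,\infty)$ and \eqref{eq:reg} give
\begin{align*}
\mathcal E&\le\frac{K^2r^2}4+\sum_{i<j}\psi(u_{ij}+\eps)(v_{ij}-u_{ij})\\
&=\frac{K^2r^2}4+\frac{2R}K\sum_{k=1}^{K-1}\Pi_k-\sum_{i<j}u_{ij}\psi(u_{ij}+\eps)
\le\frac{K^2r^2}4+o_\eps(N^2+\mathcal E).
\end{align*}
So $\mathcal E\le K^2r^2/4+o_\eps N^2$. A Fourier computation, given in Appendix \ref{app:fourier}, shows that
\begin{gather}\label{eq:virial}
S\le\mathcal E+o_\eps N^2.
\end{gather}
It follows that $\Pi_k\le K^2r^3/8+o_\eps N^2$ for all $k$.

Suppose that $I$ contains $K'$ points, and let $f(s)$ count those among them that lie in $[s,s+r]$. Then $\int f=rK'$, and $f$ is supported in an interval of length $|I|+r$. The Cauchy--Schwarz inequality and \eqref{eq:reg} yield
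\[
\frac{rK'^2}{|I|+r}\le\frac1r\int f^2=\sum_{x_i,x_j\in I}\Theta(x_i-x_j)\le2\sum_{\substack{i<j\\x_i,x_j\in I}}u_{ij}\psi(u_{ij}+\eps)+o_\eps N^2.
\]
Writing $u_{ij}$ as a sum of consecutive gaps bounds the last sum by $|I|\max_k\Pi_k$. Thus $K'^2\le|I|(|I|+r)K^2r^2/4+o_\eps N^2$, which proves the lemma.
\end{proof}

Next we truncate the singularity from below. Let
\[
\tU(x)=\int_{N^{-2}}^r(\ell-|x|)_+\frac{d\ell}{\ell^2}.
\]
Then $0\le\tU\le\min(U_2,2\ln N)$ and $\int(U_2-\tU)=N^{-2}$. Also $-\tU'(u)=\psi(\max(u,N^{-2}))$ for $u>0$. The kernel $\tU$ is positive definite, since $(\ell-|x-y|)_+=\int1_{[s,s+\ell]}(x)1_{[s,s+\ell]}(y)\,ds$.

Define $\tD$ like $\Delta$, with $\tU$ in place of $U_2$, and let $G(\X)=\E[\tD_-\mid\X]$. We have $\tD_-\le\Delta_-+\sum_{j\ne i}(U_2-\tU)(Y_m-x_j)$. The conditional density of $Y_m$ is at most $1/\sigma\le N$. Therefore
\begin{gather}\label{eq:G}
G(\X)\le\E[\Delta_-\mid\X]+1.
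\end{gather}

\begin{lemma}\label{lem:config}
Assume \eqref{eq:largeN}, and let $\X$ satisfy $G(\X)\le\eps\theta^{mb}N\tau$. Then an interval $I$ satisfies
\[
\rho_{\X}(I)\le\frac r2(|I|+r)+o_\eps
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $I\subset[-R+1,R-1]$;
\item[(b)] $I\subset[-R-1,R+1]$ and $H_2(\X)\le N^2|\ln\eps|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We divide the particles into blocks, cut a block at an arbitrary gap, and consider proposals that push each particle away from the cut. Their total gain controls the pressure at the cut.

\emph{1. Blocks.} Divide $[-R-1,R+1]$ into cells of length $\eps$. A cell is \emph{heavy} if it contains at least $\theta N$ particles, and \emph{light} otherwise. The light cells together contain at most $C\gamma N$ particles. Put two successive heavy cells in the same group if the gap between them has length at most $r-5\eps$. There are at most $C$ groups.

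Consider a group whose convex hull $[q,q']$ meets $I$. We enlarge this hull to an interval $[a,a']$. If $q'>R+1-r$, take $a'=q'$. Otherwise $J=(q',q'+r-5\eps)$ is covered by light cells, and we choose $a'\in[q'+r/4,q'+r/3]$ such that
\begin{gather}\label{eq:end}
\sum_{\substack{x_i\le a'<x_j\\x_i\in J\text{ or }x_j\in J}}\frac1{x_j-x_i}\le C\gamma N^2,\qquad\#\{j:|x_j-a'|\le2\delta\}\le C\gamma\delta N.
\end{gather}
To see that this is possible, draw $a'$ uniformly. It separates a pair at distance $u$ with probability at most $12u/r$, and $[a'-2\delta,a'+2\delta]\subset J$. So both bounds hold in mean, and Markov's inequality provides a point where both hold. Choose $a$ symmetrically.

The \emph{block} $B$ consists of the particles in $[a,a']$, relabeled as $x_1<\dots<x_K$. Blocks of different groups are disjoint.

\emph{2. Available moves.} For $z\in[-1,1]^m$, let $Y_k^\pm(x)$ solve \eqref{eq:euler} from $Y_0=x$ with every value of $g$ replaced by $\pm R$. Then
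\begin{gather}\label{eq:pm}
Y_k^\pm(x)-x=\sum_{l=1}^k(1-\tau)^{k-l}\big[\tau(\pm R-x)+\sigma z_l\big].
\end{gather}
For $|x|\le R+1$, this displacement is at most $\delta\le\eps$ in absolute value.

We claim that there is an integer $1\le k_0\le o_\eps N$ with the following property. If $x\in B$ has at least $k_0$ particles of $B$ on its left, then there are at least $\theta N$ other particles $x_j$ with
\begin{gather}\label{eq:partners}
0<Y_k^+(x)-x_j\le r\qquad\text{for all }0\le k<m,\ z\in[-1,1]^m.
\end{gather}

Suppose first that $x\ge q+3\eps$. Take the last heavy cell of the group whose right endpoint $s$ satisfies $s\le x-2\eps$. If $s=q'$, then $x-s\le r/3$. Otherwise the next heavy cell ends in $(x-2\eps,\,s+r-4\eps]$, so $x-s<r-2\eps$. In both cases the particles of the chosen cell satisfy $2\eps\le x-x_j\le r-\eps$, and \eqref{eq:partners} follows.

It remains to consider $x<q+3\eps$. In case (a) we have $q\le R-1$, so $x\le Y_k^+(x)\le x+\eps$ by \eqref{eq:pm}. Every particle of $B$ to the left of $x$ is within $r/3+3\eps$ of $x$ and hence satisfies \eqref{eq:partners}. We take $k_0=\lceil\theta N\rceil$. In case (b), the bound $U_2(3\eps)\ge|\ln\eps|-C$ shows that every interval of length $3\eps$ contains $o_\eps N$ particles. So only $o_\eps N$ particles of $B$ lie to the left of $q+3\eps$, and we take $k_0$ larger than their number. This proves the claim.

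If all $m$ batches are drawn from the particles in \eqref{eq:partners}, induction on $k$ shows that the proposal is $Y_m^+(x)$. Since $\theta N\ge2b$, this has probability at least $(\theta/2)^{mb}$. After enlarging $k_0$ if necessary, the mirror statement holds for $Y_m^-$.

\emph{3. Gain inside the block.} Fix $k$ with $k_0\le k\le K-k_0$, and fix $z\in[-1,1]^m$. Put $y_i=Y_m^-(x_i)$ for $i\le k$, and $y_i=Y_m^+(x_i)$ for $k<i\le K$. Let $\tD_i(z)$ be the value of $\tD$ when $x_i$ alone moves to $y_i$. With $\lambda=(1-\tau)^m$ and $h=1-\lambda\in[\tau,m\tau]$,
\[
y_j-y_i=\lambda u_{ij}+2Rh\,1_{i\le k<j}\qquad(i<j).
\]
With all sums taken over $B$, positive definiteness gives
\[
2\sum_{i,j}\tU(y_i-x_j)\le\sum_{i,j}\tU(y_i-y_j)+\sum_{i,j}\tU(x_i-x_j).
\]
Hence the pairs inside $B$ contribute to $\sum_{i\in B}\tD_i(z)$ at most
\[
\sum_{i<j}\big[\tU(y_j-y_i)-\tU(u_{ij})\big]+K\tU(0).
\]
For $u>0$, we have
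\begin{gather*}
\tU(\lambda u)-\tU(u)\le hu\,\psi(\lambda u)=\frac h\lambda\Theta(\lambda u)\le h\big(\Theta(u)+C\tau\big),\\
\tU(\lambda u+2Rh)-\tU(\lambda u)\le-2Rh\,\psi(u+\eps),
\end{gather*}
where the second line uses $2Rh\le\eps$ and $N^{-2}\le\eps$. Moreover $K\tU(0)\le2N\ln N\le2\eps\tau N^2$. The contribution of these pairs is therefore at most $h(S-2R\,\Pi_k)+C\eps\tau N^2$.

\emph{4. Interaction with the other particles.} Consider $i\in B$ and $x_j>a'$, and put $u=x_j-x_i$.

Suppose that $a'=q'>R+1-r$. Then $\tU(y_i-x_j)\ne0$ requires $x_i>R+1-2r-\delta\ge R+1/4$. By \eqref{eq:pm}, such a particle has $y_i\le x_i$. So no pair makes a positive contribution.

Otherwise \eqref{eq:end} holds. A pair with $u\ge2\delta$ contributes at most $\delta\psi(u-\delta)\le2\delta/u$. If neither of its members lies in $J$, then $u\ge r-5\eps$, and it contributes at most $C\delta\eps$. A pair with $u<2\delta$ contributes at most $2\ln N$, and both of its members are within $2\delta$ of $a'$. The total is at most
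\[
C\big(\delta\eps+\delta\gamma+\gamma^2\delta^2\ln N\big)N^2\le C\eps\tau N^2,
\]
because $\gamma\tau\ln N\le\eps$. The particles to the left of $a$ are treated in the same way.

\emph{5. Conclusion.} Parts 3 and 4 hold for every $z\in[-1,1]^m$. Keeping in $G$ only the moves of part 2, we obtain
\[
G(\X)\ge\frac{(\theta/2)^{mb}}N\,\E_z\Big[1_{z\in[-1,1]^m}\sum_{i\in B}\tD_i(z)_-\Big]
\ge\frac{c\,\theta^{mb}}N\big[h(2R\,\Pi_k-S)-C\eps\tau N^2\big].
\]
The hypothesis on $G$ now gives $2R\,\Pi_k\le S+C\eps N^2$ for $k_0\le k\le K-k_0$. By Lemma \ref{lem:count}, at most $\frac r2(|I|+r)K+o_\eps N$ particles of $B$ lie in $I$. Sum over the at most $C$ disjoint blocks and add the particles in light cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Fix $\eps$, and let $n$ be uniform on $\{0,\dots,M-1\}$ and independent of the chain. By \eqref{eq:energy} and \eqref{eq:G}, $\E G(\X^n)=O(1+N\tau/t)$. Markov's inequality gives
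\[
\mathbb P\big(G(\X^n)>\eps\theta^{mb}N\tau\big)=O\Big(\eps^{-1-2mb}(1+\tau\ln N)^{mb}\Big(\frac1{N\tau}+\frac1t\Big)\Big).
\]
This tends to zero by \eqref{eq:regime}; for the term $1/(N\tau)$, consider $\tau\ln N\le1$ and $\tau\ln N>1$ separately. For an invariant law, the term $1/t$ is absent. Apply Lemma \ref{lem:config}(a), let $N\to\infty$, and then let $\eps\to0$. This proves (i).

If $M\le N^2$, Lemma \ref{lem:energy} gives $\E H_2(\X^n)=O(N^2)$. The energy condition in Lemma \ref{lem:config}(b) then fails with probability $O(|\ln\eps|^{-1/2})$. So \eqref{eq:flat} holds uniformly over all intervals $I\subset[-R-1,R+1]$.

Fix $\zeta\in(0,1)$. As $|g|\le R$, a step of \eqref{eq:euler} with $\sigma|z_k|\le\tau\zeta$ maps $[-R-\zeta,R+\zeta]$ into itself. Some step of the run violates this bound with probability at most $2mN^2e^{-\beta(N-1)\tau\zeta^2/4}$, which tends to zero. Hence $\bar\rho([-R-\zeta,R+\zeta])\to1$. For $|a|\le R$, apply \eqref{eq:flat} to $[-R-\zeta,a]$ and to $(a,R+\zeta]$. This gives, uniformly in $a$,
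\[
\Big|\bar\rho((-\infty,a])-\frac{a+R}{2R}\Big|\le\frac r2(r+\zeta)+o(1).
\]
Let $\zeta\to0$. The range $|a|>R$ follows by monotonicity.
\end{proof}

\subsection{Small steps and the semicircle law}

We now show that Theorem \ref{thm:flat} fails when $N\tau\to0$. The proof uses the fact that unbiased batch noise contributes to the relative entropy only at second order. This idea is known from the analysis of stochastic gradient Langevin dynamics \cite{DNR,LW}. Here we must also track the dependence on $N$ and the jump of $g$. The facts about $\pi_N$ that we need are stated in Appendix \ref{app:gibbs}.

\begin{theorem}\label{thm:small}
Let $\X^0\sim\pi_N$ and $N\tau\le1$, and put $w_n=\E W_2^2(\rho_{\X^n},\rsc)$. Then $w_0\to0$ as $N\to\infty$, and
\[
\max_{n\le M}w_n\le Ce^{Ct}\big(N\tau+w_0+N^{-1}\big).
\]
\end{theorem}

\begin{proof}
Fix $\X$ and $i$. Put $D=1/(\beta(N-1))$ and
\[
F(y)=-y+\frac1{N-1}\sum_{j\ne i}g(y-x_j).
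\]
Let $\widetilde Q$ be the law of the proposal. Let $Q$ be the law at time $m\tau$ of the solution of $dY=F(Y)\,ds+\sqrt{2D}\,dW$ started at $x_i$.

If Step 2 uses $Q$, the chain preserves $\pi_N$ \cite[Theorem 2.1]{LXZ}. That proof needs only the reversibility of the diffusion with respect to $\exp(D^{-1}\int F)$, which in one dimension also holds for our piecewise smooth drift \cite[Section 4.11]{IM}. Let $\mathcal K_n$ be the relative entropy of the law of $\X^n$ with respect to $\pi_N$. The two chains share Steps 1 and 3. So the chain rule and the data processing inequality give
\begin{gather}\label{eq:chain}
\mathcal K_{n+1}\le\mathcal K_n+\E\,\mathrm{KL}(\widetilde Q\,\|\,Q),\qquad\mathcal K_0=0,
\end{gather}
where the expectation is over $\X=\X^n$ and $i$.

Interpolate \eqref{eq:euler} by $dY=F_k\,ds+\sqrt{2D}\,dW$ on $[(k-1)\tau,k\tau]$, where $F_k$ is the batch drift at $Y_{k-1}$. In its own filtration, $Y$ has drift $\widehat F(s)=\E[F_k\mid Y(u),\,u\le s]$ (see \cite[Chapter 7]{LS}). Girsanov's theorem gives
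\begin{gather}\label{eq:girsanov}
\mathrm{KL}(\widetilde Q\,\|\,Q)\le\frac1{4D}\int_0^{m\tau}\E\big|\widehat F(s)-F(Y(s))\big|^2ds.
\end{gather}
Given the path up to time $(k-1)\tau$, the variable $F_k$ has mean $F(Y_{k-1})$ and lies in an interval of length $2R$. Its mutual information with the next piece of the path is at most $\tau\operatorname{Var}(F_k)/(4D)\le CN\tau$, by comparison with Brownian motion of drift $F(Y_{k-1})$. Pinsker's inequality therefore yields
\[
\E\big|\widehat F(s)-F(Y_{k-1})\big|^2\le CN\tau.
\]

Next let $Z=\sup_{s\le m\tau}|Y(s)-x_i|$. Since $\tau\le1/N$, we have $\E Z^2\le C(1+x_i^2)N^{-2}$. The function $g-R\operatorname{sgn}$ is Lipschitz, so
\[
|F(Y(s))-F(Y_{k-1})|\le CZ+C\rho_{\X}([x_i-Z,x_i+Z]).
\]
Put $\ell=N^{-1/2}$ and $\alpha_i=\rho_{\X}([x_i-\ell,x_i+\ell])$. By Markov's inequality for the event $Z>\ell$, the mean square of the left side is at most $C\alpha_i^2+C(1+x_i^2)/N$.

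Divide $\mathbb R$ into cells of length $\ell$, with $\rho_{\X}$-masses $a_l$. H\"older's inequality gives $N^{-1}\sum_i\alpha_i^2\le9\sum_la_l^3$. On a subinterval of $[0,1]$ of length $a_l$, the quantile function of $\rho_{\X}$ stays within $\ell$ of a constant. The quantile function of $\rsc$ has slope at least $2$, so on this subinterval its squared $L^2$ distance from any constant is at least $a_l^3/3$. Hence
\[
\sum_la_l^3\le6W_2^2(\rho_{\X},\rsc)+6\ell^2.
\]
Also $N^{-1}\sum_ix_i^2\le1+2W_2^2(\rho_{\X},\rsc)$. Inserting these bounds in \eqref{eq:girsanov} and \eqref{eq:chain}, we obtain
\[
\mathcal K_{n+1}\le\mathcal K_n+CN\tau\big(N\tau+w_n+N^{-1}\big).
\]
The transport inequality \eqref{eq:talagrand} gives $w_n\le C\mathcal K_n/N^2+2w_0$. The discrete Gr\"onwall inequality, applied to $\mathcal K_n/N^2$, completes the estimate. The convergence $w_0\to0$ is shown in Appendix \ref{app:gibbs}.
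\end{proof}

\subsection{Some comments}

\begin{enumerate}
\item Start from $\pi_N$, take $\tau=N^{-\alpha}$, and let $t\to\infty$ sufficiently slowly. For $\alpha>1$, the output converges to the semicircle law. For $0<\alpha<1$, it is asymptotically within $r^2/2$ of the uniform law on $[-1/r,1/r]$, for all $\beta$, $m$ and $p$.

\item The proof of Theorem \ref{thm:flat} controls $\rho_{\X^n}$ in probability at a uniformly chosen iteration. Discarding a fixed fraction of the run as burn-in therefore changes nothing.

\item The experiment in \cite{LXZ} has $N=500$ and $\tau=10^{-4}$, so $N\tau=0.05$. Our results are asymptotic and do not conflict with its good accuracy. They show that, with the splitting fixed, a small step cannot be chosen once for all $N$.
\end{enumerate}

\section{Lower bounds for general splittings}\label{sec:general}

To keep the cost of Step 3 bounded, one must let the range shrink with $N$. The best choice of splitting is left open in \cite[Section 2]{LXZ}. We now allow any monotone splitting of range $r\le1$, with arbitrary dependence on $N$. Let
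\[
\nu(\X)=\frac1N\#\{(i,j):i\ne j,\ |x_i-x_j|\le r\},\qquad\bar\nu=\frac1M\sum_{n=0}^{M-1}\E\nu(\X^n).
\]
When Step 3 is evaluated pair by pair, as with the cell lists of \cite{LXZ}, an iteration makes at least $1+\bar\nu$ pair evaluations on average. In this section, constants depend only on $m$ and $p$.

\begin{theorem}\label{thm:tail}
There are $c_1>0$ and $C_1\ge1$ with the following property. Consider a monotone splitting of range $r\le1$, a step $\tau\le1/4$, and any initial law. If $M\ge4N$ and $\bar\rho([-2,2])\ge3/4$, then
\[
\bar\rho(\{|x|>L\})\ge\frac{c_1\tau}L-\frac{C_1(1+\bar\nu)}N\qquad\text{for all }L\ge2.
\]
\end{theorem}

\begin{proof}
By increasing $C_1$, we may assume that $N$ is large. Call a particle an outlier if $|x|>L$, and let $\Lambda(\X)$ be the number of outliers. Call $\X$ central if $\rho_{\X}([-2,2])\ge1/2$. We first bound from below the probability of creating an outlier from a central configuration.

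Let $A_0$ consist of the $\lfloor N/4\rfloor$ leftmost particles in $[-2,2]$, and let $A_1$ consist of the other particles in that interval. Put
\[
\ell=\frac{\tau}{b\,2^m(L+3)},\qquad A(j)=\{i\in A_1:r<x_i-x_j\le\ell\}\quad(j\in A_1).
\]
Cover $[-2,2]$ by at most $5/\ell$ intervals of length $\ell$. Since $|A_1|\ge N/4$, the Cauchy--Schwarz inequality gives
\begin{gather}\label{eq:pairs}
\sum_{j\in A_1}|A(j)|\ge cN^2\ell-N-N\nu(\X).
\end{gather}

Fix $j\in A_1$. Suppose that $\xi_1$ consists of $j$ and $b-1$ members of $A_0$, that the later batches lie in $A_0$, and that all $z_k\ge0$. Given $i\in A(j)$, this event has probability at least $c/N$, and the conditional law of the batches and noises on it does not depend on $i$. The events for different $j$ are disjoint.

Fix such batches and noises, and let $T(x)=Y_m$ be the proposal from $x\in(x_j+r,x_j+\ell]$. All members of the first batch lie more than $r$ to the left of $x$. Thus
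\[
Y_1\ge-2+\frac\tau{b\ell}\ge2^m(L+2),\qquad\frac{dY_1}{dx}\le1-\frac\tau{b\ell^2}\le-2^m.
\]
By induction, in each later step the batch lies at least $2$ to the left of the particle. Hence $Y_k\ge Y_{k-1}/2$ and $dY_k/dY_{k-1}\ge1-\tau-\tau/4\ge1/2$. It follows that
\begin{gather}\label{eq:expand}
T(x)\ge L+2,\qquad|T(x)-T(x')|\ge|x-x'|.
\end{gather}

Call $i\in A(j)$ blocked if the move $x_i\to T(x_i)$ has $\Delta>0$. We claim that at most $2\Lambda(\X)$ indices are blocked. We use the covering argument familiar from the one-dimensional maximal inequality. Write $U_2=\int_0^\infty1_{\{U_2>v\}}\,dv$. The level sets are symmetric intervals contained in $[-1,1]$. For a blocked $i$, one of them, say $J_i$, satisfies
\[
\#\{l\ne i:x_l\in T(x_i)+J_i\}\ge1+\#\{l\ne i:x_l\in x_i+J_i\}.
\]
By \eqref{eq:expand}, the left side counts only outliers, and the right side is at least $\#\{l\in A(j):T(x_l)\in T(x_i)+J_i\}$. Choose a minimal subfamily of the intervals $T(x_i)+J_i$ with the same union. It covers the image of every blocked particle, and no point lies in more than two of its members. Summing over this subfamily proves the claim.

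An unblocked move is accepted and creates an outlier. By \eqref{eq:pairs}, this happens with probability at least
\[
\frac c{N^2}\sum_{j\in A_1}\big(|A(j)|-2\Lambda(\X)\big)\ge\frac{c\tau}L-\frac CN\big(1+\nu(\X)+\Lambda(\X)\big).
\]
From any configuration, an outlier is lost with probability at most $\Lambda(\X)/N$, since it must be selected in Step 1. Consequently
\[
\E\Lambda(\X^{n+1})\ge\Big(1-\frac CN\Big)\E\Lambda(\X^n)+\frac{c\tau}L\,\mathbb P(\X^n\text{ is central})-\frac CN\big(1+\E\nu(\X^n)\big).
\]

Iterate this inequality and sum over $0\le n<M$. The source terms at time $n$ receive a weight that is at most $N/C$, and at least $cN$ when $n<M-N$. The hypothesis on $\bar\rho$ and Markov's inequality give $\sum_{n<M}\mathbb P(\X^n\text{ is central})\ge M/2$. Omitting the last $N$ terms leaves at least $M/4$. Therefore
\[
\frac1M\sum_{n<M}\E\Lambda(\X^n)\ge\frac{cN\tau}L-C(1+\bar\nu),
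\]
and it remains to divide by $N$.
\end{proof}

The number of pair evaluations per unit of Langevin time is at least
\[
\mathcal C=\frac{N(1+\bar\nu)}{m\tau}.
\]
This unit is natural, because the center of mass of the Dyson Brownian motion relaxes at rate one. A fixed step and a bounded cost per iteration would give $\mathcal C=O(N)$.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem \ref{thm:tail}, the following hold.
\begin{enumerate}
\item[(i)] If $\tau$ is fixed and $\bar\nu=o(N)$ as $N\to\infty$, then $W_1(\bar\rho,\rsc)\to\infty$.
\item[(ii)] If $N\bar\rho(\{|x|>2\})<1$, then $\mathcal C\ge cN^2$.
\item[(iii)] If $\int|x|^k\,d\bar\rho\le A$ for some $k,A\ge1$, then $\mathcal C\ge cA^{-1/k}N^{2-1/k}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), integrate the tail bound over $2\le L\le L_0$. This gives $\liminf\int|x|\,d\bar\rho\ge c_1\tau\ln(L_0/2)$, and $L_0$ is arbitrary.

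For the other claims, put $L_*=c_1N^2/(2mC_1\mathcal C)$. If $L_*\ge2$, the theorem gives $\bar\rho(\{|x|>L_*\})\ge1/N$. Hence $L_*<2$ in case (ii), and $L_*\le\max(2,(AN)^{1/k})$ in case (iii).
\end{proof}

Under $\pi_N$, the expected number of particles outside $[-2,2]$ is exponentially small, so an exact sampler meets the condition in (ii) for large $N$. That condition also implies $\bar\rho([-2,2])\ge3/4$ when $N\ge4$.

\section{Conclusions}\label{sec:conc}

For the Dyson gas, the one-step estimate for RBMC cannot be upgraded to a bound on the sampling error that vanishes with $\tau$ uniformly in $N$. With a fixed tangent splitting and $N^{-1}\ln N\ll\tau\ll1$, the Metropolis test turns an $O(\tau)$ error in the proposal into the loss of the semicircle law. With bounded $m$ and $p$, no monotone splitting of range at most one avoids outliers at subquadratic cost per unit time, under the assumptions of Theorem \ref{thm:tail}.

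We have not determined the behavior for $\tau$ between the orders $1/N$ and $(\ln N)/N$. Also, Theorem \ref{thm:small} concerns runs started at equilibrium. Whether $N\tau\to0$ forces the invariant laws of RBMC to obey the semicircle law remains open.

\appendix

\section{Proof of inequality \eqref{eq:virial}}\label{app:fourier}

Let $\varphi(v)=(1-\cos v)/v^2$. The Fourier transform of $(\ell-|x|)_+$ is $2\ell^2\varphi(\ell s)$. By \eqref{eq:tangent},
\[
\widehat\Theta(s)=2r\varphi(rs),\qquad\widehat{U_2}(s)=2\int_0^r\varphi(\ell s)\,d\ell.
\]
We have $\int_0^v\varphi\ge v\varphi(v)$ for all $v>0$. For $v\le2\pi$, this holds because $\varphi$ decreases on $[0,2\pi]$. For $v>2\pi$, it follows from $v\varphi(v)<1/\pi$ and $\int_0^\pi\varphi\ge2/\pi$. Hence $\widehat\Theta\le\widehat{U_2}$.

The kernel $U^\eps(x)=\int_\eps^r(\ell-\eps-|x|)_+\ell^{-2}d\ell$ has a nonnegative, integrable transform. It converges to $U_2$ in $L^1$, so its transform converges pointwise. Dominated convergence, with the majorant $\widehat\Theta$, gives $\int(\widehat\Theta-\widehat{U^\eps})_+=o_\eps$. By Fourier inversion,
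\[
2(S-\mathcal E)\le\frac1{2\pi}\int\big(\widehat\Theta-\widehat{U^\eps}\big)(s)\Big|\sum_{j=1}^Ke^{\mathrm isx_j}\Big|^2ds+KU^\eps(0)\le o_\eps N^2+N|\ln\eps|.
\]
Since $N\ge1/\eps$, the right side is $o_\eps N^2$.

\section{Facts about the Gibbs measure}\label{app:gibbs}

Under $\pi_N$, the measure $\rho_{\X}$ converges weakly to $\rsc$ in probability, and $\mathbb P(\max_i|x_i|>2)\le Ce^{-cN}$ \cite[Section 2.6]{AGZ}. Scaling in \eqref{eq:gibbs} gives
\[
\E\int x^2\,d\rho_{\X}=\frac12+\frac1{\beta(N-1)}\longrightarrow\int x^2\,d\rsc.
\]
The quantile functions thus converge in measure, and their mean square norms converge. This implies $\E W_2^2(\rho_{\X},\rsc)\to0$.

On the convex set $\{x_1<\dots<x_N\}$, the Hessian of $-\ln\pi_N$ is at least $\beta(N-1)$ times the identity. The ordered Gibbs measure therefore satisfies Talagrand's inequality with this constant \cite{CL,OV}. Ordering does not increase relative entropy, and $W_2^2(\rho_{\X},\rho_{\X'})=|\X-\X'|^2/N$ for ordered vectors. So for every law $\mu$ there is a coupling of $\X\sim\mu$ and $\X'\sim\pi_N$ with
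\begin{gather}\label{eq:talagrand}
\E W_2^2(\rho_{\X},\rho_{\X'})\le\frac{2\,\mathrm{KL}(\mu\,\|\,\pi_N)}{\beta N(N-1)}.
\end{gather}

Finally, Jensen's inequality on $[0,1]^N$ shows that the normalizing constant in \eqref{eq:gibbs} is at least $e^{-CN^2}$. The tangent splitting has $U_1(x)\ge-|x|$, so $\E e^{\beta H_2}\le e^{CN^2}$ under $\pi_N$. A second use of Jensen's inequality gives $\E H_2\le CN^2$.

\end{document}
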